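# Monotone Row Sampling from $k$ Oblivious Sketches: The Exponent $1+1/k$ for Robust Regression Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how small a coreset the method behind Fast Cauchy Regression can produce. That method applies an oblivious linear sketch to an $n\times d$ matrix, orthonormalizes the result, and samples rows independently according to the row norms of the induced basis. We allow $k$ sketches, with any joint distribution and any number of rows, and any sampling rule that is monotone in the $k$ row norms.

Fix $p\in[1,2)$ and $k$. Suppose that $1/\mathrm{poly}(d)\le\varepsilon\le1/200$, that $n$ is a large enough polynomial in $d$, that the sketches have polynomial distortion, and that all inputs with at most $d$ columns must be handled. Then $\tilde\Theta(d^{1+1/k}/\varepsilon^2)$ rows are necessary and sufficient to preserve all $\ell_p$ norms in the column space to within $1\pm\varepsilon$. In particular, the exponent of about $9/2$ obtained for $p=1$ by Clarkson *et al.* (SODA, 2013) can be lowered to $2$ with one sketch, and no further. Nearly linear size takes $\Theta(\log d/\log\log d)$ sketches. For rules that depend only on the column space, the lower bound also applies to the task of returning a $(1+\varepsilon)$-approximate $\ell_1$ regression solution from the sample.

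## 1 Introduction

Random projections and random sampling are often used together in algorithms for tall matrices. A projection can be chosen before the data are seen, but in $\ell_1$ a projection to few dimensions distorts norms by a large factor. A sample can be very accurate, but it needs probabilities adapted to the data. A standard remedy is to use the projection only to compute the probabilities. The goal is the following object.

**Definition 1.** Given $q_1,\dots,q_n\in[0,1]$, let $D$ be a diagonal matrix with independent entries, where $D_{ii}=q_i^{-1/p}$ with probability $q_i$ and $D_{ii}=0$ otherwise. We call $D$ an *$\varepsilon$-coreset* for a subspace $E\subseteq\mathbb R^n$ if
$$\big|\,\|Dy\|_p^p-\|y\|_p^p\,\big|\le\varepsilon\|y\|_p^p\qquad\text{for all }y\in E.$$

A coreset for the range of $X=[A\ \ {-b}]$ reduces the problem $\min_x\|Ax-b\|_p$ to one with about $\sum_iq_i$ rows.

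Clarkson [Cla05] and Dasgupta *et al.* [D+09] took the $q_i$ from the row norms of a well-conditioned basis. Sohler and Woodruff [SW11] found such a basis by factoring a Cauchy sketch as $\Pi X=QR$ and setting $U=XR^{-1}$. Clarkson *et al.* [C+13] accelerated this with the Fast Cauchy Transform, and their FastCauchyRegression algorithm samples about $d^{9/2}/\varepsilon^2$ rows. Faster and less distorting sketches followed [MM13, WZ13, WW19, MG19]. Sampling by Lewis weights needs only $\tilde O(d/\varepsilon^2)$ rows [Tal90, CP15], but the usual algorithm for these weights is iterative. Oblivious conditioning is therefore still used when the data can be read only once [MO24b].

Two earlier lower bounds are closest to ours. Wang and Woodruff [WW19] proved that oblivious $\ell_p$ embeddings with polynomially many rows have distortion $\tilde\Omega(d^{1/p})$. This limits an intermediate quantity in the analysis, and does not bound the size of the sample. Munteanu and Omlor [MO24a] proved that one particular rule, sampling in proportion to the exact $\ell_p$ sensitivities, needs $\tilde\Omega(d^{2-p/2})$ rows. We know of no earlier superlinear bound on the sample size that holds for every choice of sketch.

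Our main technical result is such a bound. We let the algorithm draw $k$ oblivious sketches and combine the $k$ resulting row norms by any monotone rule. If the sketches have polynomial distortion, and the algorithm handles all inputs with at most $d$ columns and polynomially many rows, then it must sample $\tilde\Omega(d^{1+1/k}/\varepsilon^2)$ rows (see Theorem 1 for the range of $k$ and $\varepsilon$). Thus no replacement for the Fast Cauchy Transform with polynomial distortion can bring the exponent of FastCauchyRegression's coreset below $2$. For rules that depend only on the column space, the bound persists when only an approximate $\ell_1$ regression solution is required (see Theorem 2).

We also show that the exponent is attained. It suffices to use $k$ independent sketches, each a stable rescaling followed by a fast Johnson–Lindenstrauss transform (FJLT), and to add up the $p$th powers of the Euclidean row norms. For $p=1$ this gives $O(\varepsilon^{-2}d^{1+1/k}\log^2d)$ rows (see Theorem 3). A second sketch therefore lowers the optimal exponent from $2$ to $3/2$, and a third lowers it to $4/3$.

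Section 2 defines the class of algorithms and collects our tools. Section 3 presents the hard input and the lower bound. Section 4 treats regression and the matching algorithm, and Section 5 concludes. The proofs are in Appendices A through D.

## 2 Preliminaries

We fix $p\in[1,2)$. Constants $c,C>0$ depend only on $p$, and $\log$ has base $2$. The input $X$ has $n$ rows, at most $d$ columns, and full column rank, and $E$ is its range. We write $U_{(i)}$ for the $i$th row of $U$. A matrix $\Pi$ has *distortion $\kappa$* on $E$ if
$$\|y\|_p\le\|\Pi y\|_2\le\kappa\|y\|_p\qquad\text{for all }y\in E.\tag{1}$$
An embedding into $\ell_p^r$ with distortion $\kappa'$ satisfies (1), after rescaling, with $\kappa=\kappa'\sqrt r$.

**Definition 2 ($k$-Sketch Sampler).** A *$k$-sketch sampler* draws $\Pi_1,\dots,\Pi_k$ from a joint distribution that does not depend on the input. Given $X$, it chooses for each $j$ a basis $U_j$ of $E$ such that $\Pi_jU_j$ has orthonormal columns, and an exponent $r_j\in[1,2]$. The *scores* of row $i$ are $\lambda_{ij}=\|(U_j)_{(i)}\|_{r_j}$. The sampler then chooses $q_1,\dots,q_n$ and draws $D$ as in Definition 1. A run is *$(s,\kappa)$-valid* if

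1. every $\Pi_j$ satisfies (1);
2. $q_i\le q_{i'}$ whenever $\lambda_{ij}\le\lambda_{i'j}/4$ for all $j$; and
3. $\sum_iq_i\le s$.

**Remark.** Condition 2 holds if $q_i$ is a nondecreasing function of factor-$2$ estimates of $\lambda_{i1},\dots,\lambda_{ik}$. The function may depend on the input and the sketches in any way. This covers sums, medians, powers, thresholds, and mixing with the uniform distribution. FastCauchyRegression has $k=1$ and $r_1=1$.

**Lewis Weights.** Suppose that $X$ has $d$ columns and nonzero rows $x_i^T$. By a theorem of Lewis [Lew78], after a change of basis there are weights $w_i>0$ with
$$\sum_iw_i^{1-2/p}x_ix_i^T=I,\qquad\|x_i\|_2=w_i^{1/p},\qquad\sum_iw_i=d.\tag{2}$$
In this basis $\|v\|_2^2\le\|Xv\|_p^p\|v\|_2^{2-p}$, and so $\|v\|_2\le\|Xv\|_p$.

**Symmetrization and Contraction.** We use two facts from [LT91, Lemma 6.3 and Theorem 4.12], in which the $\sigma_i$ are independent random signs. For independent random functions $F_i$,
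$$\mathbf E\sup\Big|\sum_i(F_i-\mathbf EF_i)\Big|\le2\,\mathbf E\sup\Big|\sum_i\sigma_iF_i\Big|.$$
For $1$-Lipschitz functions $\phi_i$ vanishing at $0$, and $t$ ranging over a bounded set,
$$\mathbf E\sup_t\Big|\sum_i\sigma_i\phi_i(t_i)\Big|\le2\,\mathbf E\sup_t\Big|\sum_i\sigma_it_i\Big|.$$

**Two Sampling Lemmas.** The first lemma is known. For $p>1$ we quote it in the independent-sampling form of [WY23]. Appendix A gives the short argument for $p=1$ and proves the second lemma.

**Lemma 1 (Lewis Weight Sampling [Tal90, CP15, WY23]).** *Let $\Lambda=\log(2d)$ if $p=1$, and $\Lambda=\log^2(2d)\log(2n)$ if $1<p<2$. If $\varepsilon\in(0,1)$ and $q_i\ge\min\{1,C\varepsilon^{-2}\Lambda w_i\}$ for all $i$, then $D$ is an $\varepsilon$-coreset with probability at least $0.99$.*

**Lemma 2 (Underestimation Lemma).** *Let $0<\delta\le1/48$ and $z_i\in[0,\delta]$. Sample each index $i$ independently with probability $q_i$, and let $Z$ be the sum of $z_i/q_i$ over the sample. Suppose that $m$ of the indices have $z_i=1/m$ and $q_i\le\bar q$, where $\bar q\le1/2$ and $m\bar q\le1/(48\delta^2)$. Then*
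$$\Pr\Big[Z\le\sum_iz_i-\delta\Big]\ge e^{-15}.$$

## 3 Main Technical Result: A Lower Bound for Oblivious Sketches

In this section we construct a random input on which all $k$ sketches rank a small set of important rows below a much larger set of other rows.

### 3.1 Construction: Probes and Decoys

Let $\ell=\log(d\kappa/\varepsilon)$ and $L=C_1\lceil\ell\rceil$, where $C_1$ is a large integer constant. Assume that $L^{9k}\le d$, and set
$$u_0=\lceil\log(d/\varepsilon)\rceil,\qquad u_1=\Big\lceil\frac{4u_0}{2-p}\Big\rceil,\qquad n_0=2^{2u_1+7u_0},\qquad\tau=\Big\lfloor\log\frac{d^{1/k}}{L^9}\Big\rfloor,$$
$$h=8\Big\lfloor\frac d{20L^5}\Big\rfloor,\qquad N=2^{u_1}h/8,\qquad m=L^{16}2^{u_1-\tau}.$$
For large $C_1$ we have $2^L\ge n_0\kappa$, $k\le L$, $h\ge d/L^6$, and $0\le\tau\le u_0$.

A *random index* is a uniform element of $[n_0]$. All choices below are independent, and entries placed at the same index are added.

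- A **decoy** is the $n\times h$ matrix $G=\sum_{l=1}^Ne_{i_l}g_l^T$, where the $i_l$ are random indices and the $g_l\in\mathbb R^h$ are standard Gaussian vectors.
- A **probe** is a vector $y\in\mathbb R^n$ made of a *payload* and $k$ *masks*. The payload has the entry $1$ at each of $m$ random indices. Each mask picks its own scale $u$ uniformly from $\{u_0,\dots,u_1\}$ and then picks $2^u$ random indices. At each it places $(m/(k2^u))^{1/p}$ times a fresh uniform variable in $[-1,1]$.
- A **round** consists of one decoy and $h$ probes.

Choose $T$ uniformly from $\{1,\dots,L^5\}$. The input $X$ consists of the column $e_1$ followed by $T$ rounds. It has $1+2hT\le d$ columns.

Informally, for each sketch there is a scale at which a mask has probability about $2^{-\tau}$ of meeting an unusually long column of that sketch. When this happens, the sketch overestimates the probe and gives its payload small scores. Since $2^{\tau k}$ is somewhat less than $h$, some probes are overestimated by all $k$ sketches. Their $m$ payload rows then rank below $N/2$ decoy rows. A monotone rule spends at most a fraction $2m/N\approx d^{-1-1/k}$ of its budget on such a payload, whereas an accurate estimate needs about $\varepsilon^{-2}$ samples.

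### 3.2 The Lower Bound

The following theorem is proved in Appendix B.

**Theorem 1 (Coreset Lower Bound).** *There is a constant $C$ with the following property. Let $0<\varepsilon\le1/200$, $\kappa\ge1$, and $\ell=\log(d\kappa/\varepsilon)$. Suppose that $n\ge(d/\varepsilon)^C$ and $\ell^{Ck}\le d$. Consider a $k$-sketch sampler that, on every input with $n$ rows and at most $d$ columns, has probability at least $1/4$ of making an $(s,\kappa)$-valid run and returning an $\varepsilon$-coreset. Then*
$$s\ge\frac{d^{1+1/k}}{\varepsilon^2\ell^C}.$$

**Remark.** Testing a sketch with random sparse vectors at many scales comes from [WW19]. Letting one part of the input absorb the sampling budget appears in [MO24a]. The additional difficulty here is that a score depends on the distance from one sketched column to the span of all the others, so long columns of the sketch can cancel. We handle this by stopping after a random number of rounds. This is why the theorem concerns inputs with *at most* $d$ columns.

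**Remark.** Munteanu and Omlor [MO24a] reach nearly linear size by mixing exact $\ell_p$ sensitivities with $\ell_2$ leverage scores and uniform sampling. Suppose the sensitivities are replaced by row norms from one oblivious sketch. The result is a $2$-sketch sampler with $\Pi_2=\sqrt n\,I$, so under the hypotheses of Theorem 1 it needs $\tilde\Omega(d^{3/2}/\varepsilon^2)$ rows.

## 4 Algorithmic Consequences

### 4.1 A Lower Bound for $\ell_1$ Regression

One might hope that a smaller sample solves the regression problem without preserving every norm. Call a sampler *basis-free* if, given the sketches, the joint law of its scores and probabilities depends only on $E$. Rules that use only Euclidean row norms are basis-free, because $U_j$ is unique up to an orthogonal factor. The following theorem is proved in Appendix C.

**Theorem 2 ($\ell_1$ Regression Lower Bound).** *Let $p=1$, with parameters as in Theorem 1. Consider a basis-free $k$-sketch sampler. Suppose that on every input $[A\ \ {-b}]$ with $n$ rows and at most $d$ columns, with probability at least $3/4$, the run is $(s,\kappa)$-valid and every minimizer $\hat x$ of $\|D(Ax-b)\|_1$ satisfies*
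$$\|A\hat x-b\|_1\le(1+\varepsilon)\min_x\|Ax-b\|_1.$$
*Then $s\ge d^{1+1/k}/(\varepsilon^2\ell^C)$.*

### 4.2 A Matching Algorithm

Let $S$ be the positive stable variable with $\mathbf Ee^{-tS}=\exp(-t^{p/2})$. For $p=1$, it is $1/(2g^2)$ with $g$ a standard Gaussian. As in [MM13, WZ13], we follow a heavy-tailed diagonal rescaling by a Euclidean embedding.

> **RepeatedStableSampling**$(X,k,s)$:
>
> 1. For each $j\in[k]$, independently, let $\Pi_j=\Phi_j\,\mathrm{diag}(\sqrt{S_{1j}},\dots,\sqrt{S_{nj}})$. The $S_{ij}$ are independent copies of $S$. The matrix $\Phi_j$ is an FJLT (see [Tro11]) that satisfies $\|z\|_2\le\|\Phi_jz\|_2\le2\|z\|_2$ on any fixed $d$-dimensional subspace with probability at least $1-1/(100k)$.
> 2. Factor $\Pi_jX=Q_jR_j$.
> 3. Multiply $R_j^{-1}$ by a Gaussian matrix with $O(\log n)$ columns, and use the product to obtain factor-$2$ estimates $\hat\lambda_{ij}$ of the Euclidean row norms of $XR_j^{-1}$.
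> 4. Draw $D$ with $q_i=\min\big\{1,\ s\sum_j\hat\lambda_{ij}^p\big/\sum_{l,j}\hat\lambda_{lj}^p\big\}$.

The following theorem is proved in Appendix D.

**Theorem 3 (Matching Upper Bound).** *Let $n\ge d\ge2$, $1\le k\le d$, and $\varepsilon\in(0,1)$. With $\Lambda$ as in Lemma 1, set*
$$s=C\varepsilon^{-2}d^{1+1/k}\Lambda\log d.$$
*With probability at least $0.9$, RepeatedStableSampling returns an $\varepsilon$-coreset and, after a fixed rescaling of the sketches, its run is $(s,n^{O(1)})$-valid. It uses $O(knd\log n)+\mathrm{poly}(d,\log n)$ arithmetic operations.*

**Corollary 1.** *Let $1/\mathrm{poly}(d)\le\varepsilon\le1/200$. Let $n$ be a large enough polynomial in $d$, and $\kappa$ a large enough polynomial in $n$. For the samplers of Theorem 1 and fixed $k$, the optimal size is $\tilde\Theta(d^{1+1/k}/\varepsilon^2)$. Size $\varepsilon^{-2}d\,\mathrm{polylog}(d)$ requires $\Omega(\log d/\log\log d)$ sketches, and $O(\log d/\log\log d)$ suffice.*

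Indeed, here $\ell=O(\log d)$. If $k\le c\log d/\log\log d$ with $c$ small, then Theorem 1 applies and $d^{1/k}\ge(\log d)^{1/c}$. If $k\ge\log d/\log\log d$, then $d^{1/k}\le\log d$ in Theorem 3.

## 5 Conclusion

For monotone sampling from oblivious sketches of polynomial distortion, the optimal exponent of the coreset size depends only on the number of sketches. It is the same for all $p\in[1,2)$, and it does not improve if the sketches are given more rows or are correlated. The lower bound does not cover adaptive rounds, or other processing of a sketch such as ellipsoidal rounding. We have not optimized the logarithmic factors, and we do not know whether the bound holds for sketches that need to work only at rank exactly $d$.

## Appendix A. Proofs of the Sampling Lemmas

### A.1 Proof of Lemma 1 for $p=1$

The argument follows [Tal90, CP15]. Use the basis (2). Let $a=\varepsilon/800$ and $K=6a^{-2}\log(2d)$, and suppose that $q_i\ge\min\{1,Kw_i\}$. Let $\xi_i$ indicate that row $i$ is sampled, and put $z=\sum_{q_i<1}\sigma_i\xi_ix_i/q_i$. By symmetrization and contraction, the expected largest error over $\|Xv\|_1\le1$ is at most $4\,\mathbf E\sup_v|z^Tv|$.

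Put $Z_l=z^Tx_l/w_l$. By (2), $z^Tv=\sum_l(x_l^Tv)Z_l$ and $|x_l^Tv|\le w_l$. Therefore
$$\sup_v|z^Tv|\le a+\sum_lw_l(|Z_l|-a)_+.$$
Each $Z_l$ is a sum of independent centered terms bounded by $1/K$, and its variance is at most $1/K$. Bernstein's inequality gives $\Pr[|Z_l|>t]\le2e^{-Kat/3}$ for $t\ge a$, so $\mathbf E(|Z_l|-a)_+\le a/d$. The expected error is thus at most $8a=\varepsilon/100$, and Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 2 (Underestimation Lemma)

By letting probabilities tend to zero, we may assume that all $q_i>0$. Let $\xi_i$ be the sampling indicators. The variables $W_i=z_i(1-\xi_i/q_i)$ are centered and at most $\delta$. Put $W=\sum_iW_i$, $\chi(x)=e^x-1-x$, and
$$\psi(t)=\ln\mathbf Ee^{tW}=\sum_i\ln\big(1+\mathbf E\chi(tW_i)\big).$$
Since $\chi(x)/x^2$ is increasing, $\chi(2x)\le9\chi(x)$ for $x\le1$. Hence $\psi(2t)\le9\psi(t)$ for $0\le t\le1/\delta$.

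For each of the $m$ special indices, $W_i\le-1/(2mq_i)$ with probability $q_i$. Since $\chi(-x)\ge\min\{x^2,x\}/3$ for $x\ge0$,
$$\mathbf E\chi(W_i/\delta)\ge\min\Big\{\frac1{12\delta^2m^2q_i},\ \frac1{6\delta m}\Big\}\ge\frac4m.$$
As $m\ge1/\delta\ge48$, this gives $\psi(1/\delta)\ge2$. Choose $t\le1/\delta$ with $\psi(t)=2$. By the Paley–Zygmund inequality,
$$\Pr[W\ge\delta]\ge\Pr\big[e^{tW}\ge e^{-1}\mathbf Ee^{tW}\big]\ge(1-e^{-1})^2e^{4-18}\ge e^{-15}.\qquad∎$$

## Appendix B. Proof of Theorem 1 (Coreset Lower Bound)

**Preliminaries.** For large $C$, the hypotheses give $n\ge n_0$, $L^{9k}\le d$, and $L^{32}\le\ell^C$. By the choice of $C_1$, we may assume that $L$ exceeds any given constant.

Call $X$ *disjoint* if all its random indices are distinct and different from $1$. There are fewer than $d^32^{u_1}$ of them, so $X$ is disjoint with probability at least $1-1/d\ge0.99$. A disjoint $X$ almost surely has full column rank. The theorem follows by averaging the next proposition over the sketches.

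**Proposition 1.** *Fix any $\Pi_1,\dots,\Pi_k$, and let $s\le d^{1+1/k}/(\varepsilon^2L^{32})$. However the bases and probabilities are chosen, the following holds with probability at least $0.9$. The input $X$ is disjoint, and either the run is not $(s,\kappa)$-valid or some probe $y$ satisfies*
$$\|Dy\|_p^p\le(1-2\varepsilon)\|y\|_p^p.\tag{3}$$

Call $X$ *regular* if it is disjoint and every $\Pi_j$ satisfies (1). Let $\eta=1/(800k)$. We generate all $L^5$ rounds, although only the first $T$ enter $X$.

Let $V_t^j$ be the image under $\Pi_j$ of the span of $e_1$ and the first $t$ rounds. For integers $-L<\omega\le L$, define
$$H_t^j(\omega)=\{i\in[n_0]:\ \mathrm{dist}(\Pi_je_i,V_t^j)\ge2^\omega\},$$
and let $H_t^j(-L)=[n_0]$. These sets shrink as $t$ grows. For integers $0\le v\le u_1$, define
$$f_j(v)=\max\{\omega\in[-L,L]:\ |H_{T-1}^j(\omega)|\ge2^{-v}n_0\},\qquad\varphi_j=\max_v\Big(f_j(v)+\frac{u_1-v}2\Big).$$
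Each $f_j$ is nondecreasing. Let $v_j$ attain the maximum in $\varphi_j$. All these quantities are determined by $T$ and the rounds before $T$, which we call *the past*.

We also need a fact from linear algebra. Suppose that $X$ is regular, and write $U_j=XW$. Then $WW^T=(X^T\Pi_j^T\Pi_jX)^{-1}$. Let $Y$ be a block of columns of $X$, and let $W_Y$ be the corresponding block of rows of $W$. The Schur complement formula gives
$$W_YW_Y^T=\big((P_Y\Pi_jY)^T(P_Y\Pi_jY)\big)^{-1},\tag{4}$$
where $P_Y$ projects orthogonally to the images under $\Pi_j$ of all the other columns of $X$.

**Main Proof.** We first show that many rows have large scores.

**Lemma 3 (Decoy Rows).** *With probability at least $0.96$, the following holds. If $X$ is regular, then for every choice of the bases, at least $N/2$ rows $i$ satisfy*
$$\|(U_j)_{(i)}\|_1\ge4\sqrt d\,L^{-6}2^{-\varphi_j}\qquad\text{for all }j.$$

*Proof.* Condition on the past, and let $G=\sum_le_{i_l}g_l^T$ be the decoy of round $T$. Each of the following events has probability at least $0.99$:

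(a) the absolute values of the entries of $G$ sum to at most $n_0$;

(b) for every unit vector $z$, at most $4\eta N$ indices $l$ have $|g_l^Tz|\le\eta$.

For (a), use Markov's inequality. For (b), take the piecewise linear function $\phi$ that equals $1$ on $[-\eta,\eta]$ and $0$ outside $[-2\eta,2\eta]$. Then $\mathbf E\phi(g_l^Tz)\le2\eta$. Apply symmetrization and contraction to $\phi-1$. The expected largest deviation of $\sum_l\phi(g_l^Tz)$ from its mean is at most $4\sqrt{Nh}/\eta$. This is at most $2\eta N/100$, because $N/h\ge d^4/8$.

Fix $j$, drop it from the notation, and let $P$ project orthogonally to $V_{T-1}$. We claim that at least $h/2$ of the $h$ singular values of $P\Pi G$ are at most
$$\sigma=20L\sqrt h\,2^{\varphi}.$$
If $f(u_1)=L$, then $\sigma\ge n_0\kappa$, and for regular $X$ the claim follows from (a) and (1).

Otherwise, put $t_i=\|P\Pi e_i\|_2$. For every $v$, fewer than a fraction $2^{-v}$ of the indices have $t_i\ge2^{f(v)+1}$. Call $i$ *long* if $t_i\ge2^{f(u_1)+1}$. The expected number of long indices among the $i_l$ is at most $h/8$. By a Chernoff bound there are at most $h/4$, except with probability $e^{-h/24}\le1/(100k)$. For a random index $i$,
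$$\mathbf E[t_i^2;\ i\text{ not long}]\le4^{f(0)+1}+\sum_{v=1}^{u_1}2^{1-v}4^{f(v)+1}\le8L\,2^{-u_1}4^{\varphi}.$$
So the part of $P\Pi G$ that comes from indices that are not long has expected squared Frobenius norm at most $h^2L4^\varphi$. Except with probability $1/(100k)$, this squared norm is at most $100kh^2L4^\varphi\le h\sigma^2/4$. That part then has at most $h/4$ singular values above $\sigma$. The remaining part has rank at most $h/4$, which proves the claim. The total failure probability, over (a), (b) and all $j$, is at most $0.04$.

The images of the columns of $X$ outside $G$ span a space containing $V_{T-1}$. By (4) and the claim, $W_G$ has at least $h/2$ singular values that are at least $1/\sigma$. Let $z_1,z_2,\dots$ be the columns of $W_G$, and put $\Theta=\sum_c\|z_c\|_2$. This sum is at least the nuclear norm of $W_G$, so $\Theta\ge h/(2\sigma)$.

By (b) and averaging, all but $8\eta N$ indices $l$ have the following property: the columns with $|g_l^Tz_c|>\eta\|z_c\|_2$ contribute at least half of $\Theta$. Row $i_l$ of $U$ is $g_l^TW_G$, so for these $l$,
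$$\|U_{(i_l)}\|_1\ge\frac{\eta\Theta}2\ge\frac{\eta\sqrt h}{80L}2^{-\varphi}\ge4\sqrt d\,L^{-6}2^{-\varphi}.$$
Over all $j$ we discard at most $8k\eta N\le N/2$ rows. ∎

Next we show that some payloads have small scores in all $k$ bases at once.

**Lemma 4 (Hidden Probes).** *With probability at least $0.97$, the following holds. If $X$ is regular, then there are at least $L^2/8$ probes all of whose payload rows $i$ satisfy*
$$\|(U_j)_{(i)}\|_2\le L^{-6}2^{-\varphi_j}\qquad\text{for all }j.$$

*Proof.* For a probe $y$ of round $T$, let $V_y^j$ be the span of the images under $\Pi_j$ of all the other columns of $X$. A payload row of $U_j$ equals $W_y$. By (4), it suffices to find $L^2/8$ probes with
$$\mathrm{dist}(\Pi_jy,V_y^j)\ge L^62^{\varphi_j}\qquad\text{for all }j.\tag{5}$$

*The last round changes little.* Call round $t$ *steady* if $|H_t^j(\omega)|\ge(1-\eta)|H_{t-1}^j(\omega)|$ for all $j$ and $\omega$. A fixed pair $(j,\omega)$ violates this in at most $1+\eta^{-1}\ln n_0$ rounds. So only $O(L^4)$ of the $L^5$ rounds are not steady. Since $T$ is uniform and independent of the rounds, round $T$ is steady with probability at least $0.99$.

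*Many probes meet long columns.* Condition on the past. Put
$$u(j)=\max\{v_j-\tau,u_0\},\qquad H^j=H_{T-1}^j(f_j(v_j)).$$
Call a probe of round $T$ *marked* if, for every $j$, its $j$th mask has scale $u(j)$ and contains an index of $H^j$. The scale is correct with probability at least $1/L$. Given this, the mask meets $H^j$ with probability at least $1-\exp(-2^{u(j)-v_j})\ge2^{-\tau-1}$.

The probes are therefore marked independently, each with a probability
$$\pi\ge(2^{\tau+1}L)^{-k}\ge\frac{L^8}{2d}.$$
In particular $h\pi\ge L^2/2$, and with probability at least $0.99$ there are at least $h\pi/2$ marked probes.

*Few of these columns are cancelled.* Call a marked probe *spoiled* if, for some $j$ with $f_j(v_j)>-L$, it violates
$$\mathrm{dist}(\Pi_jy,V_y^j)\ge\eta\Big(\frac m{k2^{u(j)}}\Big)^{1/p}2^{f_j(v_j)}.\tag{6}$$
For these $j$, let $H_y^j=\{i\in[n_0]:\mathrm{dist}(\Pi_je_i,V_y^j)\ge2^{f_j(v_j)}\}$. Since $V_{T-1}^j\subseteq V_y^j\subseteq V_T^j$, we have
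$$H_T^j(f_j(v_j))\subseteq H_y^j\subseteq H^j.$$
Let $\mathcal S_y$ be the event that $|H_y^j|\ge(1-\eta)|H^j|$ for all these $j$. It holds whenever round $T$ is steady, and it is determined by the columns other than $y$.

Fix those columns so that $\mathcal S_y$ holds, and condition on $y$ being marked. The first index $i$ of mask $j$ that lies in $H^j$ is uniform in $H^j$. It therefore lies in $H_y^j$ with probability at least $1-\eta$.

Now fix everything except the uniform variable $g\in[-1,1]$ at this index. The component of $\Pi_jy$ orthogonal to $V_y^j$ has the form $gz+z'$, where
$$\|z\|_2=\big(m/(k2^{u(j)})\big)^{1/p}\,\mathrm{dist}(\Pi_je_i,V_y^j).$$
The values of $g$ with $\|gz+z'\|_2<\eta\|z\|_2$ lie in an interval of length $2\eta$. Altogether, (6) fails for this $j$ with probability at most $2\eta$.

Hence the probability that $y$ is spoiled and round $T$ is steady is at most $2k\eta\pi=\pi/400$. By Markov's inequality, the probability that round $T$ is steady and at least $h\pi/4$ probes are spoiled is at most $0.01$. With probability at least $0.97$, then, at least $h\pi/4\ge L^2/8$ probes are marked and not spoiled.

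*These probes satisfy (5).* Suppose first that $f_j(v_j)=-L$. The right side of (5) is then at most $L^62^{u_1/2-L}\le1$. For regular $X$, the left side is at least $\|y\|_p\ge1$, by (1) and disjointness.

Otherwise (6) holds. We claim that
$$u_1-\tau-u(j)\ge\tfrac p2(u_1-v_j).$$
If $u(j)=v_j-\tau$, this follows from $p<2$. If $u(j)=u_0$, the left side is at least $u_1-2u_0\ge pu_1/2$. By the definition of $m$, the right side of (6) is therefore at least
$$\eta\,(L^{16}/k)^{1/p}\,2^{f_j(v_j)+(u_1-v_j)/2}\ge\frac{L^{15/2}}{800L}2^{\varphi_j}\ge L^62^{\varphi_j}.\qquad∎$$

*Proof of Proposition 1.* With probability at least $0.92$, the input is disjoint and the conclusions of Lemmas 3 and 4 hold. Assume this, and assume that the run is valid, so that $X$ is regular.

For $1\le r\le2$ and vectors $z$ with at most $d$ entries,
$$d^{1/r-1}\|z\|_1\le\|z\|_r\le d^{1/r-1/2}\|z\|_2.$$
Thus $\lambda_{ij}\le\lambda_{i'j}/4$ for every $j$, whenever $i$ is a payload row from Lemma 4 and $i'$ is a row from Lemma 3. One of the latter rows has $q_{i'}\le2s/N$. By monotonicity, all these payload rows have $q_i\le\bar q:=2s/N$. We have $\bar q\le1/2$, and
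$$m\bar q=\frac{16L^{16}s}{2^\tau h}\le\frac{32L^{31}s}{d^{1+1/k}}\le\frac{32}{\varepsilon^2L}.$$

For each probe from Lemma 4, apply Lemma 2 with $\delta=4\varepsilon$ and $z_i=|y_i|^p/m\le2^{-u_0}\le\varepsilon$. With probability at least $e^{-15}$,
$$\|Dy\|_p^p\le\|y\|_p^p-4\varepsilon m.$$
Since $\|y\|_p^p\le2m$, this implies (3). The probes have disjoint supports, so these events are independent. There are at least $L^2/8$ of them, and so one occurs with probability at least $0.99$. ∎

## Appendix C. Proof of Theorem 2 ($\ell_1$ Regression Lower Bound)

Let $X$ be a disjoint input from Section 3.1, and put $b=e_1$. For $\alpha>0$, let $A_\alpha$ consist of the decoy columns and one column $e_1+\alpha y/\|y\|_1$ for each probe $y$. The range of $[A_\alpha\ \ {-b}]$ is $E$ for every $\alpha$. Since the sampler is basis-free, we may use a single run for $X$, for $\alpha=1/2$, and for $\alpha=1+2\varepsilon$. With probability at least $1/2$, this run is valid and solves both regression problems.

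Setting the decoy variables to zero is optimal in both the full and the sampled problems. With $\beta_y=\|Dy\|_1/\|y\|_1$, the two objectives become
$$\Big|1-\sum_yx_y\Big|+\alpha\sum_y|x_y|\qquad\text{and}\qquad D_{11}\Big|1-\sum_yx_y\Big|+\alpha\sum_y\beta_y|x_y|.$$
Suppose that some probe satisfies (3). There are two cases.

- If $D_{11}=0$, take $\alpha=1/2$. Then $x=0$ minimizes the sampled objective. Its true cost is $1$, while the optimum is $1/2$.
- If $D_{11}\ge1$, take $\alpha=1+2\varepsilon$. Then $\alpha\min_y\beta_y<1$, so the coordinate vector of a probe with smallest $\beta_y$ minimizes the sampled objective. Its true cost is $1+2\varepsilon$, while the optimum is $1$.

In both cases one of the two problems is not solved. So, over the random input, the probability that the run is valid and no probe satisfies (3) is at least $0.99/2$. By Proposition 1, $s>d^{1+1/k}/(\varepsilon^2L^{32})$. ∎

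## Appendix D. Proof of Theorem 3 (Matching Upper Bound)

**Preliminaries.** The bound on $s$ increases with $d$, so we may let $d$ denote the actual number of columns. Discard the zero rows, and use the basis (2). Put $\theta=p/2$ and $\gamma=\Gamma(1+\theta)\in[1/2,1]$. With independent copies $S_i$ of $S$, define
$$M=\sum_iS_ix_ix_i^T,\qquad\rho(a)=(a^TM^{-1}a)^{1/2},\qquad\bar\rho(a)=\big(\mathbf E\rho(a)^2\big)^{1/2}.$$
Write $\rho_i=\rho(x_i)$ and $\bar\rho_i=\bar\rho(x_i)$. Up to a constant factor, $\rho_i$ is the score of row $i$ in one sketch. The first lemma bounds its lower tail, and this is the source of the exponent $1/k$.

**Lemma 5.** *For $a\ne0$ and $\delta>0$, $\bar\rho(a)$ is finite and $\Pr[\rho(a)\le\delta\bar\rho(a)]\le18\delta^p$.*

*Proof.* The variable $Z=\rho(a)^{-2}=\min\{v^TMv:a^Tv=1\}$ is superadditive in $M$. A sum of $r$ independent copies of $M$ has the law of $r^{1/\theta}M$. Hence $\psi(t)=-\ln\mathbf Ee^{-tZ}$ satisfies $\psi(r^{1/\theta}t)\ge r\psi(t)$ for every integer $r\ge1$.

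Choose $t_0$ with $\psi(t_0)=1$. Then $\psi(t)\ge(t/t_0)^\theta-1$, and so
$$\bar\rho(a)^2=\int_0^\infty e^{-\psi(t)}dt\le e\,\Gamma(1+1/\theta)\,t_0\le2et_0.$$
The lemma is trivial if $2e\delta^2>1$. Otherwise, let $r=\lfloor(2e\delta^2)^{-\theta}\rfloor$. The event in the lemma implies $Z\ge r^{1/\theta}/t_0$, and
$$(1-e^{-1})\Pr[Z\ge r^{1/\theta}/t_0]\le\psi(t_0r^{-1/\theta})\le1/r\le4e\delta^p.\qquad∎$$

The second lemma locates the typical scores. Its proof uses fractional moments of the inverse, which are familiar from heavy-tailed random matrices [BG08]. Its last step adapts the fixed-point comparison of [CP15].

**Lemma 6.** *We have $\sum_i\mathbf E\rho_i^p=d/\gamma$. Moreover, $\bar\rho_i^p\ge w_i/B$ for all $i$, where $B=C\log(2d)$.*

*Proof.* We use the standard size-bias identity
$$\mathbf E[SF(S)]=\frac\theta{\Gamma(1-\theta)}\int_0^\infty\mathbf EF(S+t)\,t^{-\theta}dt.$$
It holds for decaying exponentials $F$ by direct calculation. By uniqueness of Laplace transforms, it holds for all $F\ge0$.

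Put $Y_i=x_i^TM^{-1}a$, so that $|Y_i|\le\rho_i\rho(a)$. By the Sherman–Morrison formula, adding $t$ to $S_i$ divides $Y_i$ by $1+t\rho_i^2$. Apply the identity in the variable $S_i$ and evaluate the beta integrals. This gives
$$\mathbf E[S_iY_i]=\gamma\,\mathbf E[\rho_i^{p-2}Y_i],\qquad\mathbf E[S_iY_i^2]=\theta\gamma\,\mathbf E[\rho_i^{p-2}Y_i^2].\tag{7}$$
The first expectation converges absolutely, because the same calculation gives $\mathbf E|S_iY_i|\le\gamma\,\mathbf E[\rho_i^{p-1}\rho(a)]<\infty$.

Taking $a=x_i$ in (7) and using $\sum_iS_i\rho_i^2=d$ proves the first assertion. Lemma 5 gives $\mathbf E\rho_i^p\ge\bar\rho_i^p/72$, and therefore $\sum_i\bar\rho_i^p\le144d$.

For general $a$ we have $a=\sum_iS_iY_ix_i$ and $\rho(a)^2=\sum_iS_iY_i^2$. Put $c_i=\gamma\,\mathbf E[\rho_i^{p-2}Y_i]$. By (7),
$$a=\sum_ic_ix_i,\qquad\sum_i\mathbf E[\rho_i^{p-2}Y_i^2]\le4\bar\rho(a)^2.$$
Split $c_i=c_i'+c_i''$, where $c_i'$ is the contribution of the event $\rho_i\ge\bar\rho_i/d$. Integrating the tail bound of Lemma 5, and using $p\ge1$,
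$$\mathbf E[\rho_i^{p-2};\ \rho_i\ge\bar\rho_i/d]\le(1+18\ln d)\,\bar\rho_i^{p-2}.$$
The Cauchy–Schwarz inequality now gives
$$\bar\rho_i^{2-p}(c_i')^2\le(1+18\ln d)\,\mathbf E[\rho_i^{p-2}Y_i^2],\qquad|c_i''|\le\bar\rho_i^{p-1}\bar\rho(a)\sqrt{18/d}.$$
Summing over $i$, we obtain $\sum_i\bar\rho_i^{2-p}c_i^2\le B\bar\rho(a)^2$.

Let $\mu=\min_i\bar\rho_i/w_i^{1/p}$. By (2) and Cauchy–Schwarz,
$$\|a\|_2^2\le\sum_iw_i^{2/p-1}c_i^2\le\mu^{p-2}B\,\bar\rho(a)^2.$$
Choosing for $a$ a row that attains $\mu$ yields $1\le B\mu^p$. ∎

**Main Proof.** Let $\rho_{ij}$ be the copy of $\rho_i$ that belongs to sketch $j$. With probability at least $0.98$, all FJLTs and norm estimates succeed, and then $\rho_{ij}/4\le\hat\lambda_{ij}\le2\rho_{ij}$. By Lemma 6, $\sum_{i,j}\rho_{ij}^p\le200kd$ with probability at least $0.99$. On these events,
$$q_i\ge\min\Big\{1,\ \frac{cs}d\cdot\frac1k\sum_j\rho_{ij}^p\Big\}.\tag{8}$$

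*One sketch.* The trace of $M$ is $\sum_iS_iw_i^{2/p}$, which has the law of $d^{2/p}S$. So $\|M\|_2\le Cd^{2/p}$ with probability at least $0.99$. Then $\rho_i^p\ge cw_i/d$ for all $i$, and (8) and Lemma 1 show that $D$ is an $\varepsilon$-coreset.

*Several sketches.* Let $k\ge2$, and put $\zeta_i=\frac1k\sum_j\rho_{ij}^p/\bar\rho_i^p$. By (8) and Lemma 6,
$$q_i\ge\min\{1,K\zeta_iw_i\},\qquad\text{where }K=\frac{cs}{dB}.$$
Lemma 5 gives $\mathbf E\exp(-\rho_{ij}^p/(t\bar\rho_i^p))\le18t$. By independence of the sketches,
$$\Pr[\zeta_i\le t]\le(18et)^k\le(49t)^k.$$
Let $t_*=d^{-1/k}/49$. The choice of $s$ makes $Kt_*$ at least a large constant times $\varepsilon^{-2}\Lambda$.

Call row $i$ *deficient* if $\zeta_i<t_*$. Integration by parts gives
$$\mathbf E[1/\zeta_i;\ \zeta_i<t_*]\le\frac k{k-1}\cdot\frac{(49t_*)^k}{t_*}\le\frac2{dt_*}.$$
So with probability at least $0.99$, the sum of $w_i/\zeta_i$ over the deficient rows is at most $200/t_*$.

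Fix sketches and estimates for which these events hold. Apply Lemma 1 with the probabilities of the deficient rows raised to $1$. It shows that, with probability at least $0.99$, the other rows contribute an error of at most $\varepsilon/2$, uniformly over $\|Xv\|_p\le1$.

For such $v$ we have $\|v\|_2\le1$ and $|x_i^Tv|\le w_i^{1/p}$. On this range, $t\mapsto|t|^p$ has Lipschitz constant at most $2w_i^{1-1/p}$. Let $J$ be the set of deficient rows with $q_i<1$, and let $\xi_i$ be the sampling indicators. By symmetrization and contraction, the expected largest error from $J$ is at most
$$8\,\mathbf E\Big\|\sum_{i\in J}\frac{\sigma_i\xi_i}{q_i}w_i^{1-1/p}x_i\Big\|_2\le8\Big(\sum_{i\in J}\frac{w_i^2}{q_i}\Big)^{1/2}\le8\Big(\frac{200}{Kt_*}\Big)^{1/2}\le\frac\varepsilon{200}.$$
With probability at least $0.99$ this error is at most $\varepsilon/2$, and then $D$ is an $\varepsilon$-coreset.

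*Validity.* Conditions 2 and 3 of Definition 2 follow from Steps 3 and 4. The Laplace transform of $S$ gives $\Pr[S>t]\le2t^{-\theta}$ and $\Pr[S<1/t]\le e^{1-t^\theta}$. So with probability at least $0.99$, all $S_{ij}$ lie in $[n^{-C},n^C]$. A fixed multiple of each $\Pi_j$ then satisfies (1) with $\kappa=n^{O(1)}$, and this rescaling does not change the $q_i$. The failure probabilities sum to less than $0.1$.

**Running Time.** Each FJLT costs $O(nd\log n)$ operations and has $\mathrm{poly}(d,\log n)$ rows. Each factorization costs $\mathrm{poly}(d,\log n)$, and each set of norm estimates costs $O(nd\log n)$. Summing over the $k$ sketches gives the stated bound. ∎
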